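# Mini-batch SGD with random reshuffling: high-probability rates and the role of the batch size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1N\sum_{j=1}^N f_j(w)\Big\},\tag{1}$$

where the **component** functions $f_j$ are smooth and possibly non-convex. Gradient descent (GD) reads all $N$ components for each update, and SGD reads one. Mini-batch SGD reads $B$ of them. Throughout, $N\ge2$, $B$ divides $N$, and $m=N/B$.

**Algorithm 1** Mini-batch SGD with shuffling

**Initialization:** a point $\tilde w_0$, a batch size $B$, and a step $\eta>0$ per epoch.
**for** $t=1,\dots,T$ **do**
 Choose a permutation $\pi^{(t)}$ of $[N]$ and set $w_0^{(t)}=\tilde w_{t-1}$;
 **for** $i=0,\dots,m-1$ **do**
  $w_{i+1}^{(t)}=w_i^{(t)}-\frac{\eta}{m}\cdot\frac1B\sum_{k=iB+1}^{(i+1)B}\nabla f_{\pi_k^{(t)}}(w_i^{(t)})$;
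 Set $\tilde w_t=w_m^{(t)}$.

The paper [1] asks how $B$ affects convergence. Let $L$ be the smoothness of the components, $\sigma^2$ the gradient variance, and $\Delta$ the initial gap. Theorem 7 of [1] states that, for random permutations and large $T$, the average squared gradient is with probability $1-\delta$ of order

$$\frac{(L\Delta\sigma)^{2/3}\ln^{1/3}(T/\delta)}{N^{1/3}T^{2/3}}.\tag{2}$$

The batch size does not appear in (2), and [1] leaves the trade-off open.

We improve (2) under the same assumptions by separating three kinds of curvature: the constant $L$, the smoothness $L_F\le L$ of the objective, and the negative curvature $\rho\le L$ of the components. Suppose the variance is at most $\sigma^2$ everywhere. Then, up to logarithms, random reshuffling with a suitable constant step makes the average squared gradient over all iterates at most $\epsilon^2$, with high probability, after

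$$N+\frac{\sigma^2}{\epsilon^2}+\frac{\Delta}{\epsilon^2}\Big(N\rho+BL+\sqrt{L\rho}\,\frac\sigma\epsilon+L_F\min\Big\{\frac{\sigma^2}{\epsilon^2},\frac{\sqrt N\sigma}{\epsilon}\Big\}\Big)\tag{3}$$

gradient evaluations. The best previous bound, for $B=1$, is

$$\frac{\Delta}{\epsilon^2}\Big(NL+L\frac{\sqrt N\sigma}{\epsilon}\Big).\tag{4}$$

Up to logarithms, both terms of (4) shrink by a factor $N$ when $B=1$ and $L_F,\rho=O(L/N)$. When $L_F=\rho=L$, we remove the logarithm from (2).

### 1.1 Algorithm regimes and earlier work

We consider two ways of choosing the permutations.

1. **Generic shuffling** allows any sequence of permutations. Koloskova et al. [9] remove the factor $N$ from the first term of (4) in this regime, at the price of a larger noise term. They ask whether random reshuffling can avoid that price. Bound (3) shows that it can, up to logarithms and the additive terms $N+\sigma^2/\epsilon^2$, when $\rho=O(L/N)$.
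2. **Random reshuffling** draws an independent uniform permutation in each epoch. Bound (4) holds in expectation by [11, 13], and the survey [6] lists it as the best known. Yu and Li [17] prove it with high probability, up to logarithms. All three require $\eta=O(1/L)$, and [11, 17] use a different variance condition. High-probability mini-batch bounds under the Polyak–Łojasiewicz condition appear in [18].

For convex components, Liu [10] allows $\eta$ of order $N/L$ and obtains the better of the SGD and reshuffling rates, in expectation and for $B=1$. Chen and Zhang [5] treat the last iterate, and [3] gives data-dependent constants for convex problems. Liu's theorem is the closest in form to ours, which concerns non-convex problems and holds with high probability.

## 2 Our contributions

We first fix the assumptions and the convergence measure. We then give lower bounds for generic shuffling, followed by the main result, Theorem 2, for random reshuffling.

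### 2.1 Assumptions

**Assumption 1.** *Each $f_j$ has an $L$-Lipschitz gradient, and $F(\tilde w_0)-\inf F\le\Delta$ with $0<\Delta<\infty$.*

**Assumption 2 (Mean bounded variance).** *There are $\Theta,\sigma\ge0$ such that, for all $w$,*

$$\frac1N\sum_{j=1}^N\|\nabla f_j(w)-\nabla F(w)\|^2\le\Theta\|\nabla F(w)\|^2+\sigma^2.$$

Fix $L_F\in(0,L]$ and $\rho\in[0,L]$ such that $\nabla F$ is $L_F$-Lipschitz and every $f_j+\frac\rho2\|\cdot\|^2$ is convex. This is not an extra assumption, since $L_F=\rho=L$ is always valid.

**Remark.** Both constants can be much smaller than $L$. Take $f_j(w)=\ln(1+\exp(-\langle a_j,w\rangle))+\lambda r(w)$, where $\|a_j\|\le1$ and $r\ge0$ is a 1-smooth non-convex penalty. If $A$ is the data matrix, we may use

$$\Theta=0,\quad\sigma=1,\quad L=\tfrac14+\lambda,\quad\rho=\lambda,\quad L_F=\tfrac{\|A\|_{\rm op}^2}{4N}+\lambda.$$

For nearly orthogonal data and $\lambda=1/N$, both $L_F$ and $\rho$ are $O(L/N)$.

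### 2.2 Convergence types

We use average-iterate convergence, over all iterates or over the starting points of the epochs:

$$\mathcal G_T=\frac1{mT}\sum_{t=1}^T\sum_{i=0}^{m-1}\|\nabla F(w_i^{(t)})\|^2,\qquad\tilde{\mathcal G}_T=\frac1T\sum_{t=0}^{T-1}\|\nabla F(\tilde w_t)\|^2.$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write

$$\phi(z)=\min\{z,z^2\},\qquad\mathcal N(\sigma)=\min\Big\{\Big(\frac{L_F\Delta\sigma^2}{NT}\Big)^{1/2},\Big(\frac{L_F\Delta\sigma}{\sqrt N\,T}\Big)^{2/3}\Big\}.$$

### 2.3 Generic shuffling results

**Theorem 1 (Lower bounds).** *Let $B\le N/2$, and fix $\eta,T$ and the constants of Section 2.1, with $\Theta=0$. In each case below there is a problem with these constants, in dimension at most $N+1$, on which the bound holds for every sequence of permutations.*

*a) If $\eta L_F\le2m$, then*

$$\mathcal G_T\gtrsim\min\Big\{L_F\Delta,\frac\Delta{\eta T}\Big\}+\frac{\sigma^2}N\phi(\eta L_F).$$

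*If $\eta L_F>2m$, then $\mathcal G_T\ge2L_F\Delta$. Hence, for every constant step,*

$$\mathcal G_T\gtrsim\frac{BL_F\Delta}{NT}+\min\{L_F\Delta,\mathcal N(\sigma)\}.\tag{5}$$

*b) If $L\le N(L_F+\rho)$, $\eta\rho\le1$ and $\eta L\le m$, then*

$$\mathcal G_T\gtrsim\min\Big\{L_F\Delta,\frac{\eta^2L\rho\sigma^2}{N^2}\Big\}.$$

The cap $L_F\Delta$ is the trivial level, since $\|\nabla F(\tilde w_0)\|^2\le2L_F\Delta$. The condition $L\le N(L_F+\rho)$ can always be arranged (Section 4.1). Part a) is elementary and parallels the strongly convex bounds of [4, 15, 18].

### 2.4 Random reshuffling results

**Theorem 2 (Non-convex).** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1 and 2 hold, let $T\ge1$ and $\delta\in(0,1)$, and set*

$$u=\ln\frac{6NT}\delta,\qquad K=\rho+L\Big(\frac{B+u}N+\sqrt{\frac{\Theta u^3}N}\Big).$$

*Under random reshuffling with $\eta\le c/K$, with probability at least $1-\delta$,*

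$$\mathcal G_T\lesssim\frac\Delta{\eta T}+\frac{\sigma^2}N\phi(\eta L_F)+\frac{\eta^2L\rho\sigma^2}{N^2}+\frac{\sigma^2u^4}{NT}\min\{\eta^2L^2,1+\eta L_F\}.\tag{6}$$

*If also $\eta L_F\le1/16$, the same bound holds for $\tilde{\mathcal G}_T$.*

For $B\le N/2$, Theorem 1 shows that each of the first three terms is sharp below the level $L_F\Delta$. The last term is the price of confidence. It needs neither clipping nor a tail assumption.

**Corollary 3 (Tuned step).** *In the setting of Theorem 2, let $\hat\sigma^2=\sigma^2(1+u^4/T)$. For a suitable constant step, with probability at least $1-\delta$,*

$$\mathcal G_T\lesssim\frac{K\Delta}T+\mathcal N(\hat\sigma)+\Big(\frac{\sqrt{L\rho}\,\Delta\sigma}{NT}\Big)^{2/3}+\frac{\sigma^2u^4}{NT}.\tag{7}$$

*If $L_F=L$, the last two terms can be omitted.*

Setting $\Theta=0$ in (7) gives (3). We note three consequences.

1. **Comparison with (2).** Take $L_F=\rho=L$ and fix the problem and $\delta$, with $\sigma>0$. For large $T$ the tuned step is below $1/(16L)$, and we obtain (2) for $\tilde{\mathcal G}_T$ without its logarithm. In general, the coefficient $L$ of the $T^{-2/3}$ term in (2) is replaced by $L_F+\sqrt{L\rho/N}$.
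2. **The batch size.** In (3), $B$ appears only through $BL$. The bound is unchanged, up to a factor 2, as $B$ grows to
$$B^*=\frac1L\Big(N\rho+\sqrt{L\rho}\,\frac\sigma\epsilon+L_F\min\Big\{\frac{\sigma^2}{\epsilon^2},\frac{\sqrt N\sigma}\epsilon\Big\}\Big).$$
In that range the number of updates falls like $1/B$. Beyond $B^*$, the bracket in (3) grows linearly in $B$.
3. **An exact trade-off.** Suppose $L_F=L$, $\Theta=0$, $\rho\le BL/N$, $u\le B\le N/2$, $T\ge u^4$ and $\mathcal N(\sigma)\le L\Delta$. By (5) and (7), the best worst-case rate over constant steps is then $BL\Delta/(NT)+\mathcal N(\sigma)$, up to absolute constants.

The proof has three parts. We first show that an epoch stays close to $m$ steps of GD from the same point. For long steps, this controls Bregman divergences of the *sampled* components, and a new concentration inequality for permutations (Lemma 9) transfers the control to the objective. For short steps, we show that the noise cancels over the epoch to higher order (Lemma 11).

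Several ingredients come from earlier work. Comparing runs with swapped components goes back to [12, 16] and is central to [10]. It rests on the stability argument of [8]. Lemma 8 adapts the fixed-point counting idea of Nguyen-Cung and Nguyen [14]. Their inequality needs uniform sensitivity bounds, while ours allows sensitivities that depend on the outcome, as Assumption 2 requires. The second-moment estimate in Lemma 11 is in the spirit of [7].

## 3 Conclusion

Under the assumptions of [1], we proved a high-probability bound for mini-batch random reshuffling in which the batch size is explicit. For $B\le N/2$ and every admissible step, its three main terms match lower bounds, below the trivial level, that hold for all permutations.

We have not shown that the restriction $\eta\rho\le c$ is necessary, nor that $\eta L\le cm$ is necessary when $L_F\ll L$. The logarithms and the dependence on $\Theta$ are not claimed to be optimal. When $L_F$ and $\rho$ are both comparable to $L$, the gain over (2) is only logarithmic.

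## 4 Appendix

### 4.1 Useful lemmas

Put

$$\gamma=\eta/N,\qquad H=L_F+\rho,\qquad h_j=f_j+\tfrac\rho2\|\cdot\|^2,\qquad h=F+\tfrac\rho2\|\cdot\|^2,\qquad\xi_j=\nabla f_j-\nabla F.$$

Each $h_j$ is convex and $2L$-smooth, $h$ is convex and $H$-smooth, and $\xi_j=\nabla h_j-\nabla h$ is $2L$-Lipschitz.

Write $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. Since $0\le D_{h_j}\le ND_h$, each $f_j$ is $NH$-smooth. Both $K$ and the bound (6) are nondecreasing in $L$, so in proving Theorem 2 we may assume $L\le NH$.

For a convex $\Lambda$-smooth function $\psi$, we use the standard inequalities

$$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le\min\big\{2\Lambda D_\psi(x,y),\ \Lambda\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\big\}.\tag{8}$$

They imply that $x\mapsto x-s\nabla\psi(x)$ is nonexpansive for $0\le s\le2/\Lambda$.

Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. For $p\ge2$, we use two standard facts in Hilbert space.

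- **Khintchine–Kahane.** For fixed vectors $v_e$ and independent uniform signs, $\|\sum\varepsilon_ev_e\|_p\lesssim\sqrt p\,(\sum\|v_e\|^2)^{1/2}$.
- **Burkholder [2], with Doob's inequality.** For martingale differences $d_k$, $\big\|\max_n\|\sum_{k\le n}d_k\|\big\|_p\lesssim p\,\big\|(\sum\|d_k\|^2)^{1/2}\big\|_p$.

**Lemma 4.** *If $Y_1,\dots,Y_T\in[0,b]$ are adapted, then with probability at least $1-\delta/2$,*

$$\sum_tY_t\le2\sum_t\mathbb E_{t-1}Y_t+b\ln(2/\delta).$$

*Proof.* Since $\exp(y)\le1+2y$ on $[0,1]$, the variable $\exp(\sum_t(Y_t-2\mathbb E_{t-1}Y_t)/b)$ has mean at most 1. Apply Markov's inequality. □

**Lemma 5.** *For all points $x,x',z_j$ and every $I\subseteq[N]$,*

$$\sum_{j=1}^N\|\xi_j(x)-\xi_j(x')\|^2\le2NLH\|x-x'\|^2,\tag{9}$$

$$\Big\|\sum_{j\in I}\big(\nabla h_j(z_j)-\nabla h_j(x)\big)\Big\|^2\le4NLH\sum_{j\in I}\|z_j-x\|^2.\tag{10}$$

*Proof.* For (9), bound the variance of the vectors $\nabla h_j(x)-\nabla h_j(x')$ by their second moment, and sum (8) over $j$.

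For (10), let $v$ be the sum on the left. Convexity and nonnegativity of $D_{h_j}(\cdot,x)$ give, for every $y$,

$$\langle\nabla h_j(z_j)-\nabla h_j(x),y-x\rangle\le D_{h_j}(y,x)+2L\|z_j-x\|^2.$$

Summing gives $\langle v,y-x\rangle\le\frac{NH}2\|y-x\|^2+2L\sum_I\|z_j-x\|^2$. Take $y=x+v/(NH)$. □

We also use a pairing identity. Let $2\le k\le N$, $n=N-k+1$ and $n'=\min\{k-1,n\}$. Let $M$ be a uniform collection of $n'$ disjoint pairs $(j,l)$ with $j<k\le l$. If $v_1+\dots+v_N=0$, then

$$\frac1n\sum_{l\ge k}v_l=\frac{k-1}{Nn'}\,\mathbb E_M\sum_{(j,l)\in M}(v_l-v_j).\tag{11}$$

Indeed, the mean of the last $n$ vectors minus the mean of the others is $N/(k-1)$ times the left side.

For any fixed collection $M$ of disjoint pairs of positions, swapping entries within pairs partitions the permutations into *cubes* $\{\pi^\varepsilon:\varepsilon\in\{\pm1\}^M\}$. Here $\varepsilon_e=-1$ means that pair $e$ is swapped. Conditionally on its cube, a uniform permutation has independent uniform signs.

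### 4.2 Generic shuffling results (Theorem 1)

It suffices to give one problem for each term and then choose the problem with the largest term. Let $p_j=\mathbf e_j-\mathbf 1/N\in\mathbb R^N$, so that $\sum_jp_j=0$.

*Proof of a).* Take $f_j(x)=\mu x^2/2$ and start at $\sqrt{2\Delta/\mu}$. With $\mu=\min\{L_F,1/(2\eta T)\}$, every iterate is at least half the starting point, so $\mathcal G_T\ge\mu\Delta/2$. If $\eta L_F>2m$, take $\mu=L_F$ instead. Then $|x|$ never decreases, and $\mathcal G_T\ge2L_F\Delta$.

Now let $\eta L_F\le2m$ and $\mu=L_F/4$. Take $f_j(x)=\frac\mu2\|x\|^2+\sigma\langle p_j,x\rangle$ and start at 0. Put

$$q=1-\eta\mu/m,\qquad n=\big\lfloor\min\{m/2,\ m/(2\eta\mu)\}\big\rfloor\ge1,$$

so that $q^n\ge1/2$. Within an epoch,

$$w_{i+n}-q^nw_i=-\gamma\sigma\sum_{j\in J}c_jp_j,\qquad|J|=nB\le N/2,\quad c_j\in[\tfrac12,1].$$

The sum has squared norm $\sum c_j^2-(\sum c_j)^2/N\ge nB/8$. Hence $\|w_i\|^2+\|w_{i+n}\|^2\ge\gamma^2\sigma^2nB/16$. Summing over $0\le i<m-n$ gives

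$$\mathcal G_T\ge\mu^2\gamma^2\sigma^2nB/64\gtrsim\sigma^2\phi(\eta L_F)/N.$$

Minimizing the resulting bounds over $\eta$ gives (5). □

*Proof of b).* The hypotheses give $\eta^2L\rho/N\le1$. If $\rho\le L_F$, they also give $L\rho/N\le2L_F^2$. So b) follows from a) unless $\eta L_F\le1$ and $\rho\ge L_F$. Assume these two conditions and $\sigma>0$. Then $L\le2N\rho$. Put

$$\theta=\sqrt{\rho/L},\qquad D=\min\Big\{\frac{\gamma L\sigma}{64},\frac{\sqrt{L_F\Delta}}\theta\Big\},\qquad b=\frac{m-1}{2m}\theta D.$$

For $\tau\in[0,1]$, define

$$a(\tau)=\gamma\Big(\frac\sigma4+D\Big(\tau-\frac1m\Big)\Big),\qquad y(\tau)=\frac{\eta\theta D}2\tau(1-\tau),$$

$$s^+(\tau)=\tau a(\tau)+\theta y(\tau),\qquad s^-(\tau)=(\tau-1)a(\tau)+\theta y(\tau).$$

We have $s^-(1)=s^+(0)=0$. Since $\gamma L\le1$ and $\eta\rho\le1$, both $s^\pm$ have derivative at least $\gamma\sigma/4-2\gamma D-\eta\theta^2D/2\ge\gamma\sigma/8$. We can therefore define $\Phi$ by

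$$\Phi'(s^+(\tau))=\frac\sigma4+D\tau,\qquad\Phi'(s^-(\tau))=\frac\sigma4+D(\tau-1),$$

with $\Phi'$ extended by constants outside this range. Then $\Phi$ is convex and $L/8$-smooth, and $|\Phi'|\le\sigma/2$.

Define $G$ by $G'(y)=\min\{0,-b+\frac{L_F}2(y-\eta\theta D/8)_+\}$. On $\mathbb R^N\times\mathbb R$, set

$$f_j(x,y)=G(y)+\Phi(s_j)-\frac1N\sum_l\Phi(s_l),\qquad s_j=\langle p_j,x\rangle+\theta y.$$

We check the assumptions.

- The objective is $F=G(y)$, and its gap at the origin is at most $b\eta\theta D/8+b^2/L_F\le\Delta$.
- The first two terms of $f_j$ form a convex $3L/4$-smooth function.
- The subtracted average is convex with smoothness at most $\frac L8\max\{1/N,\theta^2\}\le\rho/4$.
- The variance is at most $2\sup|\Phi'|^2\le\sigma^2$.

Start an epoch at the origin. Let $S$ be the set used in the first $i$ batches, and put $\tau=i/m$. We claim that the iterate is

$$\Big(-a(\tau)\sum_{l\in S}p_l,\ y(\tau)\Big).$$

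At this point, $s_j=s^-(\tau)$ for $j\in S$ and $s_j=s^+(\tau)$ otherwise. Thus, for $j\notin S$,

$$\nabla_xf_j=\Big(\frac\sigma4+D\tau\Big)p_j+\frac DN\sum_{l\in S}p_l,\qquad\partial_yf_j=-b+\theta D\tau.$$

The claim follows by induction from

$$a\big(\tau+\tfrac1m\big)=a(\tau)+\tfrac{\gamma D}m=\gamma\big(\tfrac\sigma4+D\tau\big),\qquad y\big(\tau+\tfrac1m\big)=y(\tau)+\tfrac\eta m(b-\theta D\tau).$$

So every epoch returns to the origin, and every iterate has $\|\nabla F\|=b\ge\theta D/4$. □

### 4.3 One epoch tracks gradient descent

From now on, assume the hypotheses of Theorem 2. The step condition gives

$$\eta\rho\le c,\qquad(B+u)\gamma L\le c,\qquad\eta^2L^2\Theta u^3/N\le c^2.\tag{12}$$

Constants denoted by $C$ or $C_i$, and those hidden in $\lesssim$, do not depend on $c$, which is chosen last.

Fix an epoch, condition on $w_0$, and drop the superscript $t$. Define the GD sequence

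$$\bar w_0=w_0,\qquad\bar w_{i+1}=\bar w_i-B\gamma\nabla F(\bar w_i).$$

For a position $k$ in batch $i$, write $x_k=w_i$ and $\bar x_k=\bar w_i$. The point $x_k$ is determined by $\pi_1,\dots,\pi_{k-1}$, while $\bar x_k$ is deterministic. Set

$$R=\max_{i\le m}\|w_i-\bar w_i\|,\qquad\nu^2=\sigma^2+\Theta\max_{i\le m}\|\nabla F(\bar w_i)\|^2,$$

$$X_k=\xi_{\pi_k}(\bar x_k),\qquad V=\sum_k\|X_k\|^2,\qquad a_{kj}=D_{h_j}(x_k,\bar x_k).$$

For any $N\times N$ array $a$, write $\hat a=\sum_ka_{k\pi_k}$ for its sampled sum and $\bar a=\frac1N\sum_{k,j}a_{kj}$ for its mean sum. If $\nu=0$, the epoch coincides with GD and the estimates below are trivial, so assume $\nu>0$.

**Lemma 6 (Stability).** *For any permutations $\pi,\pi'$, with $x_k=x_k(\pi)$,*

$$\|w_i(\pi)-w_i(\pi')\|\le2\gamma\sum_{k\le iB}\|\nabla f_{\pi_k}(x_k)-\nabla f_{\pi'_k}(x_k)\|.$$

*Proof.* Each batch update is a nonexpansive gradient step for an average of the $h_j$, plus the map $x\mapsto B\gamma\rho x$. It is therefore $(1+B\gamma\rho)$-Lipschitz. At each step, insert the update of $\pi'$ applied to the current iterate of $\pi$. Unroll the recursion and use $(1+B\gamma\rho)^m\le2$. □

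**Lemma 7 (Tracking).** *For $p\ge2$,*

$$\|V\|_p\lesssim pN\nu^2,\qquad\|R^2+\gamma\hat a\|_p\lesssim p^3\gamma^2N\nu^2.$$

*Hence, for some $C_1\ge1$ and every $v\ge1$, with probability at least $1-\exp(-v)$,*

$$V\le C_1vN\nu^2,\qquad R^2/\gamma+\hat a\le C_1v^3\eta\nu^2.\tag{13}$$

*Proof.* The variables $\|X_k\|^2/(N\nu^2)$ lie in $[0,1]$. For $k\le\lceil N/2\rceil$, their conditional means given the earlier positions are at most $2/N$. As in Lemma 4, their sum has a bounded exponential moment. Revealing $\pi$ backwards gives the same for the other half. This proves the bound on $V$.

Let $\mu_k=\mathbb E[X_k\mid\pi_1,\dots,\pi_{k-1}]$ and $n=N-k+1$. Then $S=n\mu_k$ is the sum of $\xi_j(\bar x_k)$ over a uniform $n$-subset, so $\|S\|_2\le\sqrt n\,\nu$. Apply (11), and then Khintchine–Kahane on each cube. Since $n(k-1)\le Nn'$, we get $\|S\|_q\lesssim\sqrt{qN}\,\nu$ for $q\ge2$. The inequality $\mathbb E\|S\|^p\le\|S\|_2\|S\|_{2p-2}^{p-1}$ now gives

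$$\|\mu_k\|_p\lesssim\frac{\sqrt{pN}\,\nu}n\Big(\frac nN\Big)^{1/(2p)}.$$

Put $U=\sum_k\|\mu_k\|$ and $Q=(\sum_k\|X_k-\mu_k\|^2)^{1/2}$. Summing over $n$ yields

$$\|U\|_p\lesssim p^{3/2}\sqrt N\nu,\qquad\|Q\|_p\lesssim\sqrt{pN}\,\nu.\tag{14}$$

Write $r_i=w_i-\bar w_i$ and $q_k=\nabla h_{\pi_k}(x_k)-\nabla h_{\pi_k}(\bar x_k)$. Let $\Xi_i$ be the sum of the $X_k$ in batch $i$. With sums taken over that batch,

$$r_{i+1}=r_i+B\gamma\rho r_i-\gamma\sum_kq_k-\gamma\Xi_i.$$

We have $\|q_k\|^2\le2L\langle q_k,r_i\rangle$ and $\langle q_k,r_i\rangle\ge a_{k\pi_k}$. Expanding the square and using $6B\gamma L\le1$ gives

$$\|r_{i+1}\|^2+\gamma\sum_ka_{k\pi_k}\le(1+3B\gamma\rho)\|r_i\|^2-2\gamma\langle r_i,\Xi_i\rangle+3\gamma^2\|\Xi_i\|^2.$$

Therefore

$$R^2+\gamma\hat a\le6\eta\rho R^2+4\gamma\max_n\Big|\sum_{k\le n}\langle x_k-\bar x_k,X_k\rangle\Big|+6\gamma^2\sum_i\|\Xi_i\|^2.$$

The middle sum is a martingale with square function at most $RQ$, plus a term bounded by $RU$. The vector $(\Xi_i)_i\in(\mathbb R^d)^m$ is a martingale with square function $Q$, plus a term of norm at most $U$.

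Let $W=\|R^2+\gamma\hat a\|_p$ and $\omega=p^{3/2}\gamma\sqrt N\nu$. Burkholder's inequality, Cauchy–Schwarz, and (14) at exponent $2p$ give

$$W\le6cW+C\omega\sqrt W+C\omega^2.$$

Thus $W\lesssim\omega^2$. Markov's inequality with $p=2v$ gives (13). □

### 4.4 A concentration inequality for stable arrays

**Lemma 8.** *Let $\mathrm{dist}$ be a pseudometric on a finite cube $\{\pm1\}^M$. For $e\in M$, let $\psi_e$ be real functions and $\alpha_e,\beta_e$ nonnegative functions on the cube. Suppose that, for all $\varepsilon,\varepsilon'$ and $e$,*

$$|\psi_e(\varepsilon)-\psi_e(\varepsilon')|\le\big(\alpha_e(\varepsilon)+\alpha_e(\varepsilon')\big)\,\mathrm{dist}(\varepsilon,\varepsilon'),$$

$$\mathrm{dist}(\varepsilon,\varepsilon')\le\sum_{e:\,\varepsilon_e\ne\varepsilon'_e}\beta_e(\varepsilon).$$

*Then, for uniform $\varepsilon$,*

$$\mathbb E\Big[\exp\Big(\sum_e\varepsilon_e\psi_e-\frac12\sum_e\psi_e^2\Big)\Big(1-4\sum_e\alpha_e\beta_e\Big)_+\Big]\le1.$$

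*Proof.* Let $U_e$ be independent, with $\mathbb P(U_e>z)=1/(1+\exp(2z))$. Define $Y_e(\varepsilon)=\varepsilon_e(U_e+\psi_e(\varepsilon))$. Call $\varepsilon$ *selected* if every $Y_e(\varepsilon)$ is positive and

$$\sum_e\beta_e(\varepsilon)\mathbf 1\{Y_e(\varepsilon)\le\alpha_e(\varepsilon)r\}<r/2\quad\text{for all }r>0.\tag{15}$$

At most one point is selected. Suppose that $\varepsilon\ne\varepsilon'$ both are, and put $r=\mathrm{dist}(\varepsilon,\varepsilon')$. On each coordinate where they differ,

$$0<Y_e(\varepsilon)+Y_e(\varepsilon')=\varepsilon_e\big(\psi_e(\varepsilon)-\psi_e(\varepsilon')\big)\le\big(\alpha_e(\varepsilon)+\alpha_e(\varepsilon')\big)r.$$

So $r>0$. These coordinates split into a set $I$ on which $Y_e(\varepsilon)\le\alpha_e(\varepsilon)r$ and a set $I'$ on which $Y_e(\varepsilon')\le\alpha_e(\varepsilon')r$. Flipping $\varepsilon$ on $I$ gives the same point as flipping $\varepsilon'$ on $I'$. The triangle inequality and (15) give the contradiction

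$$r\le\sum_{e\in I}\beta_e(\varepsilon)+\sum_{e\in I'}\beta_e(\varepsilon')<r.$$

Now fix $\varepsilon$. We have

$$\mathbb P(Y_e>0)=\frac{\exp(\varepsilon_e\psi_e)}{2\cosh\psi_e}\ge\frac12\exp\big(\varepsilon_e\psi_e-\psi_e^2/2\big).$$

Conditionally on all being positive, the $Y_e$ are independent, and each exceeds $z\ge0$ with probability at least $\exp(-2z)$. Couple them to dominate the first arrivals of independent rate-2 Poisson processes $\Pi_e$. The left side of (15), divided by $r$, is then at most

$$r^{-1}\sum_e\beta_e\Pi_e(\alpha_er).$$

This is a nonnegative reverse martingale in $r$ with mean $2\sum\alpha_e\beta_e$. By Doob's inequality, (15) fails with conditional probability at most $4\sum\alpha_e\beta_e$. The selection probabilities sum to at most 1 over $\varepsilon$, which proves the claim. □

**Lemma 9.** *Let $a(\pi)$ and $b(\pi)$ be nonnegative $N\times N$ arrays, and let $\mathrm{dist}$ be a pseudometric on permutations. Suppose that, for all $\pi,\pi',k,j$,*

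$$\Big|\sqrt{a_{kj}(\pi)}-\sqrt{a_{kj}(\pi')}\Big|\le\mathrm{dist}(\pi,\pi')\le\sum_{l:\,\pi_l\ne\pi'_l}\Big(\sqrt{b_{l\pi_l}(\pi)}+\sqrt{b_{l\pi'_l}(\pi)}\Big).$$

*For uniform $\pi$ and any $s,\kappa>0$, the event*

$$s\le\bar a\le2s,\qquad\hat a\le s/2,\qquad\max_{k,j}a_{kj}\le s/\kappa,\qquad\bar b+\hat b\le s/\kappa^2$$

*has probability at most $4\exp(-\kappa/5000)$.*

*Proof.* We may assume $\kappa\ge3072$, since otherwise the bound exceeds 1. For a pair of positions $e=\{k,l\}$, put

$$z_e=a_{k\pi_l}+a_{l\pi_k}-a_{k\pi_k}-a_{l\pi_l}.$$

Let $a_e$ be the sum of these four entries, and define $b_e$ likewise. Summing over all pairs,

$$\sum z_e=N(\bar a-\hat a),\qquad\sum a_e\le N(\bar a+\hat a),\qquad\sum b_e\le N(\bar b+\hat b).$$

Fix $\pi$ in the event. Then $z_e^2\le(2s/\kappa)a_e$. Let $M$ be a uniform matching with $\lfloor N/2\rfloor$ pairs. Each pair belongs to $M$ with the same probability $q\in[1/N,2/N]$. Hence

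$$\mathbb E_M\sum_Mz_e\ge\frac s2,\quad\mathbb E_M\sum_Mz_e^2\le\frac{12s^2}\kappa,\quad\mathbb E_M\sum_Ma_e\le6s,\quad\mathbb E_M\sum_Mb_e\le\frac{2s}{\kappa^2}.$$

To bound the variance of the first sum, let $y_e$ be $z_e$ minus its average over all pairs. Summing over ordered pairs of disjoint $e,e'$,

$$\sum_{e\cap e'=\emptyset}y_ey_{e'}=\sum_ey_e^2-\sum_k\Big(\sum_{e\ni k}y_e\Big)^2\le\sum_ey_e^2.$$

Any two disjoint pairs both belong to $M$ with a common probability, which is at most $q$. So the variance is at most $2q\sum y_e^2\le24s^2/\kappa$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$ over $M$,

$$\sum_Mz_e\ge\frac s4,\quad\sum_Mz_e^2\le\frac{96s^2}\kappa,\quad\sum_Ma_e\le48s,\quad\sum_Mb_e\le\frac{16s}{\kappa^2}.\tag{16}$$

Now fix $M$ and one of its cubes. Put $\lambda=\kappa/(1000s)$ and

$$\psi_e=\lambda\varepsilon_ez_e,\qquad\alpha_e=2\lambda\sqrt{a_e},\qquad\beta_e=2\sqrt{b_e}.$$

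Throughout the cube, $\psi_e$ is the same signed combination of the same four entries of $a$. Since $|x-y|=(\sqrt x+\sqrt y)|\sqrt x-\sqrt y|$, the hypotheses of Lemma 8 hold.

Under (16), we have $4\sum\alpha_e\beta_e\le16\lambda\sqrt{768}\,s/\kappa\le1/2$. The exponent in Lemma 8 is at least $\lambda s/4-48\lambda^2s^2/\kappa\ge\kappa/5000$. Averaging that lemma over the cubes and over $M$ gives $\frac14\mathbb P(\text{event})\exp(\kappa/5000)\le1$. □

### 4.5 Long steps (Theorem 2 for $\eta L_F>1/16$)

We return to $a_{kj}=D_{h_j}(x_k,\bar x_k)$, for which $\bar a=\sum_kD_h(x_k,\bar x_k)$. Put

$$Z=\frac{R^2/\gamma+\bar a}{\eta\nu^2}.$$

**Lemma 10.** *For $1\le v\le u$, we have $\mathbb P(Z>3C_1v^3)\le6\exp(-v)$.*

*Proof.* By (8), $\sqrt{D_{h_j}(\cdot,\bar x_k)}$ is $\sqrt L$-Lipschitz. Also, $\nabla f_j(x_k)$ differs from a vector independent of $j$ by

$$\nabla h_j(x_k)-\nabla h_j(\bar x_k)+\xi_j(\bar x_k),$$

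which has norm at most $2\sqrt{La_{kj}}+\|\xi_j(\bar x_k)\|$. By Lemma 6, the hypothesis of Lemma 9 holds with

$$\mathrm{dist}(\pi,\pi')=\sqrt L\max_i\|w_i(\pi)-w_i(\pi')\|,\qquad b_{kj}=32\gamma^2L^2a_{kj}+8\gamma^2L\|\xi_j(\bar x_k)\|^2.$$

Let $s=2^{i+1}C_1v^3\eta\nu^2$ for an integer $i\ge0$. Suppose that (13) holds and $s\le\bar a\le2s$. Then $\hat a\le s/2$, and (12) gives

$$\max a_{kj}\le LR^2\le\frac{cs}u,$$

$$\bar b+\hat b\le96\gamma^2L^2s+8\gamma^2L(N\nu^2+V)\le\frac{96c^2s}{u^2}+\frac{8cs}{2^iv^2}.$$

For small $c$, Lemma 9 applies with $\kappa=10^4\min\{u,2^{i/2}v\}$.

Under (13), we also have $\bar a\le NHR^2/2\le NC_1v^3\eta\nu^2$, because $\eta H\le N$. So at most $N$ values of $i$ can occur. The probability that (13) holds and $\bar a>2C_1v^3\eta\nu^2$ is therefore at most

$$4\sum_{i\ge0}\exp(-2\cdot2^{i/2}v)+4N\exp(-2u)\le5\exp(-v).$$

Add the failure probability of (13). □

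*Proof of Theorem 2 for $\eta L_F>1/16$.* Let $\mathcal G$ and $\bar{\mathcal G}$ be the averages of $\|\nabla F\|^2$ over $w_0,\dots,w_{m-1}$ and over $\bar w_0,\dots,\bar w_{m-1}$, respectively. Consecutive values of $\|\nabla F(\bar w_i)\|^2$ differ by at most $3B\gamma L_F\|\nabla F(\bar w_i)\|^2$. Hence

$$\max_{i\le m}\|\nabla F(\bar w_i)\|^2\le(1+3\eta L_F)\bar{\mathcal G}\le19\eta L_F\bar{\mathcal G}.\tag{17}$$

GD satisfies $F(\bar w_m)\le F(w_0)-\eta\bar{\mathcal G}/2$. Smoothness, (17), and Young's inequality then give

$$F(w_m)\le F(w_0)-\tfrac38\eta\bar{\mathcal G}+39L_FR^2.$$

Applying (8) to $h$ gives

$$\mathcal G\le2\bar{\mathcal G}+8H\bar a/N+4\rho^2R^2.$$

In the present case, $H\le2L_F$ and $\rho^2\le L_F/\eta$. Combining these bounds and using (17) to bound $\nu^2$,

$$\frac{F(w_m)-F(w_0)}\eta+\frac{\mathcal G}8\le-\frac{\bar{\mathcal G}}8+CZ\gamma L_F\big(\sigma^2+19\Theta\eta L_F\bar{\mathcal G}\big).$$

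If $Z\le3C_1u^3$, then (12) shows that the terms in $\bar{\mathcal G}$ have a nonpositive sum. By Lemma 10, this happens in all $T$ epochs with probability at least $1-6T\exp(-u)\ge1-\delta/2$.

Lemma 10 also shows that $\min\{Z,3C_1u^3\}$ has conditional mean $O(1)$ in each epoch. Sum over the epochs and apply Lemma 4. With probability at least $1-\delta$,

$$\mathcal G_T\lesssim\frac\Delta{\eta T}+\frac{\eta L_F\sigma^2}N\Big(1+\frac{u^4}T\Big).$$

This implies (6), because $\eta L_F>1/16$. □

### 4.6 Short steps (Theorem 2 for $\eta L_F\le1/16$)

Put

$$g=\nabla F(w_0),\qquad R_0=\max_i\|w_i-w_0\|,\qquad\zeta=\frac1N\sum_k\xi_{\pi_k}(x_k),$$

$$\Gamma^2=\eta^2\|g\|^2+\gamma^2N\nu^2.$$

In this case, $\|\nabla F(\bar w_i)\|\le2\|g\|$ for all $i$. Together with Lemma 7, this gives

$$\nu^2\le\sigma^2+4\Theta\|g\|^2,\qquad R_0\le R+2\eta\|g\|,\qquad\|R_0\|_2\lesssim\Gamma.\tag{18}$$

**Lemma 11 (Cancellation).** *We have $\mathbb E\|\zeta\|^2\lesssim LH\Gamma^2/N$.*

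*Proof.* Let $\tilde\xi_j(x)=\xi_j(x)-\xi_j(w_0)$ and $y_k=\tilde\xi_{\pi_k}(x_k)$, so that $N\zeta=\sum_ky_k$. Write $x_k^{jl}$ for the value of $x_k$ after positions $j$ and $l$ are swapped. Define

$$y=\max_k\|y_k\|_2,\qquad\beta=\max_{j<k\le l}\|x_k-x_k^{jl}\|_2.$$

*Step 1: single swaps.* For $l>j$, the pairs $(x_j,\pi_l)$ and $(x_j,\pi_j)$ have the same law. Lemma 6 therefore gives $\beta\le4\gamma(\nu+y)$.

Let $J$ be an independent uniform position. Then $y_k$ has the same law as $\tilde\xi_{\pi_J}(x_k^{Jk})$, and $x_k^{Jk}=x_k$ when $J\ge k$. By (9),

$$y\le\sqrt{2LH}\,\|R_0\|_2+2L\beta.$$

Combine the two inequalities, using $\gamma L\le c$, $L\le NH$, and $\gamma^2NLH=\gamma L\cdot\eta H\le1$. We obtain

$$y\lesssim\sqrt{LH}\,\Gamma,\qquad\sqrt N\beta\lesssim\Gamma.\tag{19}$$

*Step 2: sums over a pairing.* Fix $k\ge2$ and a pairing $M$ of size $n'$ as in (11). On each cube, write

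$$S=\sum_{(j,l)\in M}\big(\tilde\xi_{\pi_l}(x_k)-\tilde\xi_{\pi_j}(x_k)\big)=\sum_e\varepsilon_ev_e(\varepsilon).$$

Here $v_e$ is the difference of two fixed functions $\tilde\xi$, evaluated at $x_k(\pi^\varepsilon)$. Let $\partial_ev=(v(\varepsilon)-v(\varepsilon^e))/2$, where $\varepsilon^e$ has coordinate $e$ flipped. Let $v_{e,I}$ be the Fourier–Walsh coefficients of $v_e$. Parseval's identity and Cauchy–Schwarz give

$$\mathbb E\Big\|\sum_e\varepsilon_e(v_e-\partial_ev_e)\Big\|^2=\sum_I\Big\|\sum_{e\in I}v_{e,I\setminus\{e\}}\Big\|^2\le\sum_e\mathbb E\|v_e\|^2+\sum_{e,e'}\mathbb E\|\partial_{e'}v_e\|^2.$$

Now average over the cubes. There are three terms to bound.

1. For $j<k\le l$, we have $\|\tilde\xi_{\pi_l}(x_k)\|_2\le y$. Swapping $j$ and $l$ gives $\|\tilde\xi_{\pi_j}(x_k)\|_2\le y+2L\beta$. So $\sum_e\mathbb E\|v_e\|^2\le n'(2y+2L\beta)^2$.
2. The pairs use distinct components, so (9) gives $\sum_{e,e'}\mathbb E\|\partial_{e'}v_e\|^2\le n'NLH\beta^2$.
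3. The omitted term $\sum_e\varepsilon_e\partial_ev_e$ is half the difference of two sums of the form (10), with base point $x_k$. Its second moment is at most $4n'NLH\beta^2$.

By (19) and $L\le NH$, we conclude that $\|S\|_2^2\lesssim n'LH\Gamma^2$.

*Step 3: summation.* Let $\lambda_k=\mathbb E[y_k\mid\pi_1,\dots,\pi_{k-1}]$ and $n=N-k+1$. Then $\lambda_1=0$. For $k\ge2$, identity (11) with $v_l=\tilde\xi_{\pi_l}(x_k)$ gives

$$\|\lambda_k\|_2\lesssim\frac{k-1}{N\sqrt{n'}}\sqrt{LH}\,\Gamma\le\frac{\sqrt{LH}\,\Gamma}{\sqrt n}.$$

The differences $y_k-\lambda_k$ are orthogonal. Hence

$$N\|\zeta\|_2\le\sqrt N\,y+\sum_k\|\lambda_k\|_2\lesssim\sqrt{NLH}\,\Gamma.\qquad\square$$

*Proof of Theorem 2 for $\eta L_F\le1/16$.* Put $Y=L_F^2R_0^2+\|\zeta\|^2$. We have $w_m=w_0-\eta(g+\zeta+\zeta')$ with $\|\zeta'\|\le L_FR_0$. Smoothness gives

$$F(w_m)\le F(w_0)-\frac\eta2\|g\|^2+\eta Y,\qquad\frac1m\sum_{i<m}\|\nabla F(w_i)\|^2\le2\|g\|^2+2Y.\tag{20}$$

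We first bound the mean of $Y$. By (18) and Lemmas 7 and 11,

$$\mathbb EY\le\Big(8\eta^2L_F^2+C\frac{\eta^2LH}N\Big)\|g\|^2+C\Big(L_F^2+\frac{LH}N\Big)\frac{\eta^2\nu^2}N.$$

Here $\eta^2LH/N\le c$. Also $LH/N\le4L_F^2+2L\rho/N$, as one sees by treating $\rho\le L_F$ and $\rho>L_F$ separately. Using (12) for the term in $\Theta$, we obtain

$$\mathbb EY\le\frac{\|g\|^2}{16}+C\mathcal E,\qquad\mathcal E=\sigma^2\Big(\frac{\eta^2L_F^2}N+\frac{\eta^2L\rho}{N^2}\Big).\tag{21}$$

Next we bound the tail of $Y$. We have $\|\zeta\|\le2LR_0$. Comparing $w_m$ with $\bar w_m$ also gives $\|\zeta\|\le(1+\eta L_F)R/\eta$. Use the first bound if $\eta L\le1/32$ and the second otherwise. In either case, (18) gives

$$Y\le\frac{\|g\|^2}{16}+C\min\{1,\eta^2L^2\}\frac{R^2}{\eta^2}.$$

Apply (13) with $v=u$, and again use (12) for the term in $\Theta$. With probability at least $1-\delta/2$, every epoch satisfies

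$$Y\le\frac{\|g\|^2}8+\min\{Y,b\},\qquad b=C\min\{1,\eta^2L^2\}\frac{u^3\sigma^2}N.$$

Apply Lemma 4 to the variables $\min\{Y_t,b\}$ and use (21). With probability at least $1-\delta$,

$$\frac1T\sum_tY_t\le\frac{\tilde{\mathcal G}_T}4+2C\mathcal E+\frac{bu}T.$$

Summing the first inequality of (20) now gives

$$\tilde{\mathcal G}_T\lesssim\frac\Delta{\eta T}+\mathcal E+\frac{bu}T.$$

The second inequality of (20) gives the same bound for $\mathcal G_T$. This proves (6) in both forms. □

### 4.7 The tuned step (Corollary 3)

*Proof.* Since $1+\eta L_F\le2+\phi(\eta L_F)$, Theorem 2 gives

$$\mathcal G_T\lesssim\frac\Delta{\eta T}+\frac{\hat\sigma^2}N\phi(\eta L_F)+\frac{\eta^2L\rho\sigma^2}{N^2}+\frac{\sigma^2u^4}{NT}.$$

Choose $\eta=\min\{c/K,\max\{\eta_1,\eta_2\},\eta_3\}$, where

$$\eta_1=\Big(\frac{N\Delta}{L_F\hat\sigma^2T}\Big)^{1/2},\qquad\eta_2=\Big(\frac{N\Delta}{L_F^2\hat\sigma^2T}\Big)^{1/3},\qquad\eta_3=\Big(\frac{N^2\Delta}{L\rho\sigma^2T}\Big)^{1/3},$$

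and division by zero gives $+\infty$. The two middle terms are then each at most $\Delta/(\eta T)$, which yields (7).

If $L_F=L$, then $\eta^2L\rho/N\le\phi(\eta L)$ and $\min\{\eta^2L^2,1+\eta L\}\le2\phi(\eta L)$. So (6) reduces to

$$\mathcal G_T\lesssim\frac\Delta{\eta T}+\frac{\hat\sigma^2}N\phi(\eta L).$$

The same choice of step, with $\eta_3$ omitted, proves the last assertion. □
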